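\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\hsnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\qnorm}[1]{\|#1\|_{\mathbb{Q}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\SNR}{\mathrm{SNR}}

\title{\LARGE\bf Finite Sample Frequency Domain Identification\\ by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
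We revisit the finite-sample guarantee of Tsiamis, Abdalmoaty, Smith, and Lygeros for the Empirical Transfer Function Estimate (ETFE) under periodic excitation and sub-Gaussian colored noise. We give a short, self-contained proof that does not pass through the Hanson-Wright inequality. The idea is to condition on the failure event. This adds a drift of small energy to the noise, and once the drift is removed, the Pythagorean theorem applies. We recover the bound term by term, with universal constant $c=24$. The original argument uses two conditions that its statement leaves implicit: the driving noise has independent coordinates, and the input bound applies to the stacked experiments. We show by example that the bound is false if either is dropped. Our proof covers that case as well, with explicit correction factors.
\end{abstract}

\section{Introduction}
We are concerned with estimating the frequency response $G(e^{j\omega})=\sum_{s\ge0}g_se^{-j\omega s}$ of an unknown system
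\begin{equation}\label{eq:system}
y_t=\sum_{s=0}^{\infty}g_su_{t-s}+v_t,\qquad t\in\mathbb{Z},
\end{equation}
with input $u_t\in\real^{d_u}$, output $y_t\in\real^{d_y}$, and colored noise $v_t$. The ETFE is the classical non-parametric estimator for this task~\cite{ljung}. Tsiamis, Abdalmoaty, Smith, and Lygeros~\cite[Th.~1]{source} bounded its error with high probability for any number of samples.

The difficult part of their result is the operator norm of the Fourier transform of the noise. After normalization, its bound has leading term exactly $\sqrt{d_y}$. General inequalities for sub-Gaussian vectors and matrices~\cite{hsu,liu} do not give this, since they multiply $\sqrt{d_y}$ by at least the ratio of the sub-Gaussian parameter to the standard deviation. The proof in~\cite{source} therefore starts from the Hanson-Wright inequality~\cite{hanson,rv,tutorial}. It extends that inequality to semi-infinite matrices, lifts the complex problem to a real one, and applies a covering argument.

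The Hanson-Wright inequality itself is usually proved by decoupling and Gaussian comparison~\cite{rv}. The simplest proof we know, due to Ziemann~\cite{ziemann}, avoids decoupling. It replaces the variables in the off-diagonal part by Gaussians one at a time, diagonalizes the Gaussian form, bounds its moment generating function, recombines it with the diagonal part, and optimizes a Chernoff bound in two regimes. Sk\'orski~\cite{skorski} refines the comparison to obtain sharp constants when the variance proxy equals the variance.

\vspace{0.5em}
\noindent This note makes three contributions.
\vspace{0.5em}

\textbf{A short proof of the ETFE guarantee.} We derive the bound of~\cite[Th.~1]{source} from first principles, without quoting any concentration inequality or covering estimate.

\textbf{Norm concentration by conditioning.} We control the norm of a sub-Gaussian series directly. Under the law conditioned on failure, the cross terms between innovations have mean zero. This one observation replaces the whole off-diagonal analysis described above. There is a single tail regime, and complex coefficients and infinite sums need no separate theory.

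\textbf{The hypotheses behind the bound.} Under the weakest reading of its assumptions, \cite[Th.~1]{source} is false for multivariable systems. We identify the two conditions that its proof uses, show that neither can be dropped, and prove the bound that holds in their absence.

Our ingredients have precedents. Conditioning on an event at the price of its log-probability is Marton's idea~\cite{marton}; see also~\cite[Ch.~8]{blm}. The drift estimate is a discrete analogue of the energy-entropy relation for the F\"ollmer drift~\cite{lehec}, and is related to weak transport inequalities~\cite{gozlan}. The diagonal terms are handled with the usual scalar estimate behind Bernstein's inequality. Averaging over a random direction, in place of a net, appears in~\cite{liu}. The error decomposition and the two deterministic lemmas are classical~\cite{ljung} and are used as in~\cite{source}. What we have not seen before is the combination of conditioning and orthogonality as a substitute for the Hanson-Wright inequality.

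\textbf{Notation.} We write $\norm{\cdot}$, $\opnorm{\cdot}$, and $\hsnorm{\cdot}$ for the Euclidean, operator, and Frobenius norms, $A^*$ for the conjugate transpose, and $[M]\triangleq\{0,\dots,M-1\}$. A real random vector $z$ is $K^2$-sub-Gaussian if $\E e^{w^\top z}\le e^{K^2\norm{w}^2/2}$ for all real $w$. Expanding at $w=0$ shows that then $\E z=0$ and $\E zz^\top\preceq K^2I$.

\section{Problem formulation}
We work in the setting of~\cite{source} and keep its notation.

\begin{assumption}[Noise]\label{as:noise}
We have $v_t=\sum_{s\ge0}h_se_{t-s}$, with square summable coefficients $h_s\in\real^{d_y\times d_e}$. The vectors $e_t\in\real^{d_e}$ are i.i.d.\ and $K^2$-sub-Gaussian, with covariance $\sigma_e^2I$, $\sigma_e>0$.
\end{assumption}
Square summability says only that $v_t$ has finite variance.

\begin{assumption}[Input Bound]\label{as:input}
In every experiment, $\norm{u_t}\le D_u$ for all $t\in\mathbb{Z}$.
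\end{assumption}

\subsection{Empirical Transfer Function Estimate}
The data consist of $d_u$ experiments $\{u^{(i)}_t,y^{(i)}_t\}_{t\in[N]}$, driven by independent copies $e^{(i)}$ of the noise. Stack the inputs as the columns of
\[
\mathbf{u}_t\triangleq\begin{bmatrix}u^{(1)}_t&\cdots&u^{(d_u)}_t\end{bmatrix},
\qquad\text{and let}\qquad
U_k\triangleq\frac{1}{\sqrt N}\sum_{t=0}^{N-1}\mathbf{u}_te^{-j\omega_kt},\quad \omega_k\triangleq\frac{2\pi k}{N}.
\]
Define $Y_k$ and $V_k$ from the outputs and the noises in the same way. The ETFE is $\hat G_k\triangleq Y_kU_k^{-1}$.

\subsection{Excitation Method}
\begin{assumption}[Excitation]\label{as:excitation}
We have $N=N_pM$ for integers $N_p$ and $M$, and $\mathbf{u}_{t+M}=\mathbf{u}_t$ for $t\ge0$. For each $\ell\in[M]$, the matrix $\tilde U_\ell\triangleq M^{-1/2}\sum_{t=0}^{M-1}\mathbf{u}_te^{-j2\pi\ell t/M}$ satisfies $\tilde U_\ell\tilde U_\ell^*\succeq\sigma_{u,\ell}^2I$ with $\sigma_{u,\ell}>0$.
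\end{assumption}
Let $\Phi_{v,N}(k)$ be the covariance matrix of one column of $V_k$. At the excited frequencies $k=\ell N_p$, the inverse signal-to-noise ratio is
\[
\SNR_{k,N}^{-1}\triangleq\frac{\phi_k}{\sigma_{u,\ell}},\qquad \phi_k\triangleq\sqrt{\opnorm{\Phi_{v,N}(k)}}.
\]

\subsection{Objective}
\begin{assumption}[Strict Stability]\label{as:stability}
$\norm{G}_\star\triangleq\sum_{s\ge0}s\opnorm{g_s}<\infty$.
\end{assumption}
A similar condition on the noise autocorrelation is imposed in~\cite{source}. We will not need it. Our target is the conclusion of~\cite[Th.~1]{source}.

\begin{problem}[Finite-Sample ETFE]
Find a universal constant $c$ such that, for any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $k=\ell N_p$, $\ell\in[M]$,
\begin{equation}\label{eq:target}
\opnorm{G(e^{j\omega_k})-\hat G_k}\le\frac{2\norm{G}_\star D_u\sqrt M}{\sigma_{u,\ell}N}
+\sqrt{\frac MN}\,\SNR_{k,N}^{-1}\Big(\sqrt{d_y}+c\frac{K^2}{\sigma_e^2}\sqrt{d_u+\log(M/\delta)}\Big).
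\end{equation}
\end{problem}

The argument in~\cite{source} uses Assumptions~\ref{as:noise} and~\ref{as:input} in the following sense.
\begin{itemize}
\item[(C1)] The coordinates of $e_t$ are independent.
\item[(C2)] The input bound holds for the stacked inputs: $\opnorm{\mathbf{u}_t}\le D_u$ for all $t$.
\end{itemize}
Condition (C1) enters through the Hanson-Wright inequality of~\cite{tutorial}, which concerns independent scalar variables. Condition (C2) enters in~\cite[Lem.~2]{source}, where a bound for one experiment is applied to the stacked matrix. It is automatic if $d_u=1$, or if experiment $i$ only ever drives input channel $i$. We treat the problem both with and without these conditions.

\section{Finite-sample guarantees for the ETFE}
Let $T_{k,N}\triangleq Y_k-V_k-G(e^{j\omega_k})U_k$ be the transient, so that
\begin{equation}\label{eq:error}
\hat G_k-G(e^{j\omega_k})=(T_{k,N}+V_k)U_k^{-1}.
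\end{equation}
With $h_t=0$ for $t<0$, the $i$-th column of $V_k$ is
\begin{equation}\label{eq:series}
V^{(i)}_k=\sum_{s\le N-1}A_{k,s}\frac{e^{(i)}_s}{\sigma_e},\qquad
A_{k,s}\triangleq\frac{\sigma_e}{\sqrt N}\sum_{t=0}^{N-1}h_{t-s}e^{-j\omega_kt}.
\end{equation}
In particular, $\sum_sA_{k,s}A_{k,s}^*=\Phi_{v,N}(k)$. To cover the case where (C1) or (C2) fails, define
\[
\bar D_u\triangleq\sup_t\opnorm{\mathbf{u}_t}\le\sqrt{d_u}D_u,\qquad
\beta_k\triangleq\sup_s\hsnorm{A_{k,s}},\qquad
\rho_k\triangleq\begin{cases}1&\text{if (C1) holds or }\beta_k\le\phi_k,\\ \beta_k/\phi_k&\text{otherwise.}\end{cases}
\]

\begin{theorem}[ETFE Finite-Sample]\label{thm:main}
Let Assumptions~\ref{as:noise}--\ref{as:stability} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $k=\ell N_p$, $\ell\in[M]$,
\begin{equation}\label{eq:main}
\opnorm{G(e^{j\omega_k})-\hat G_k}\le\frac{2\norm{G}_\star\bar D_u\sqrt M}{\sigma_{u,\ell}N}
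+\sqrt{\frac MN}\,\SNR_{k,N}^{-1}\Big(\sqrt{d_y}+24\rho_k\frac{K^2}{\sigma_e^2}\sqrt{d_u+\log(M/\delta)}\Big).
\end{equation}
In particular, on this event:
\begin{itemize}
\item[(a)] Under (C1) and (C2), inequality~\eqref{eq:target} holds with $c=24$ at all these frequencies.
\item[(b)] Without (C1) and (C2), inequality~\eqref{eq:target} holds with $c=26$ at each of these frequencies for which $\phi_k\ge\max\{\beta_k,\norm{G}_\star D_u/\sqrt N\}$.
\end{itemize}
\end{theorem}

Part (a) is the theorem of~\cite{source}, for every sample size, with its implicit conditions written out. Section~\ref{sec:examples} shows that the factors $\rho_k$ and $\bar D_u$ cannot be removed from~\eqref{eq:main} in general.

\begin{remark}
The corrections matter only for short experiments on multivariable systems. Since $A_{k,s}A_{k,s}^*\preceq\Phi_{v,N}(k)$, we have $\rho_k\le\sqrt{\min\{d_y,d_e\}}$. Moreover, the Cauchy-Schwarz inequality gives, for every $n$,
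\[
\beta_k\le\frac{\sigma_e}{\sqrt N}\sum_{t<n}\hsnorm{h_t}+\sigma_e\Big(\sum_{t\ge n}\hsnorm{h_t}^2\Big)^{1/2}.
\]
Hence $\beta_k\to0$ uniformly in $k$ as $N\to\infty$, and part (b) applies for all large $N$ wherever $\phi_k$ stays bounded away from zero.
\end{remark}

The next three subsections bound $T_{k,N}$, $U_k^{-1}$, and $V_k$. Complete proofs are in the Appendix.

\subsection{Deterministic transient}
A delay of $s$ steps changes at most $2s$ terms of a Fourier sum, which gives the following.
\begin{lemma}[Deterministic transient]\label{lem:transient}
For all $k\in[N]$, $\opnorm{T_{k,N}}\le2\norm{G}_\star\bar D_u/\sqrt N$.
\end{lemma}

\subsection{Input energy}
At the excited frequencies, the $N_p$ periods of the input add up in phase.
\begin{lemma}[Input energy]\label{lem:energy}
For $k=\ell N_p$, the matrix $U_k$ is invertible and $\opnorm{U_k^{-1}}\le\sigma_{u,\ell}^{-1}\sqrt{M/N}$.
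\end{lemma}

\subsection{Noise concentration}
\begin{lemma}[Concentration of noise]\label{lem:noise}
For all $k\in[N]$ and $x>0$,
\[
\Pr\Big\{\opnorm{V_k}>\sqrt{\tr\,\Phi_{v,N}(k)}+12\frac{K^2}{\sigma_e^2}\rho_k\phi_k\sqrt{2x}\Big\}\le4^{d_u}e^{-x}.
\]
\end{lemma}
We prove this by applying the next result to $V_k\xi$, where $\xi$ is a random unit vector.

\begin{theorem}[Norm of a sub-Gaussian series]\label{thm:norm}
Let $z_1,z_2,\dots$ be independent $\kappa^2$-sub-Gaussian real vectors with identity covariance, so that $\kappa\ge1$. Let $A_1,A_2,\dots$ be complex matrices with $d$ rows such that, for some $b>0$,
\[
\sum_iA_iA_i^*\preceq b^2I_d\qquad\text{and}\qquad\hsnorm{A_i}\le b\ \text{ for all }i.
\]
Let $\tau^2\triangleq\sum_i\hsnorm{A_i}^2\le db^2$, and let $X\triangleq\sum_iA_iz_i$, which converges in mean square. For all $x>0$,
\[
\Pr\Big\{\big|\norm{X}-\tau\big|\ge6\kappa^2b\sqrt{2x}\Big\}\le2e^{-x}.
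\]
\end{theorem}
If the $z_i$ are scalars, the $A_i$ are columns and the second condition on $b$ follows from the first. For finite sums, this case is~\cite[Th.~2.1]{rv} up to constants, and is deduced there from the Hanson-Wright inequality.

Our proof shows instead that conditioning on an event of probability $e^{-L}$ moves the root mean square of $\norm{X}$ by $\mathcal{O}(\kappa^2b\sqrt L)$. An event on which $\norm{X}$ lies far above or far below $\tau$ must therefore be rare.

\section{Counterexamples}\label{sec:examples}
Both examples satisfy Assumptions~\ref{as:noise}--\ref{as:stability}. Their noise is white, so the autocorrelation condition of~\cite{source} holds too. In both, $M=1$, $d_y=d_e=d$, and $v_t=e_t$.

\begin{example}[(C1) cannot be dropped]
Take $d_u=1$, $N=2$, $G=0$, and $u_t=1$ for all $t$. Let $e_t=\sqrt2B_t\epsilon_t$, where $B_t$ is uniform on $\{0,1\}$ and $\epsilon_t$ is uniform on $\{-1,1\}^d$, all independent. Then $\sigma_e=1$, $K^2=2$, $\SNR_{0,2}=1$, and (C2) holds.

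The error is $\hat G_0=(e_0+e_1)/2$. With probability at least $1/8$, we have $B_0=B_1=1$ and $\epsilon_0,\epsilon_1$ agree in at least half of their coordinates. In that case $\norm{\hat G_0}\ge\sqrt d$. For $\delta=1/10$, however, the right-hand side of~\eqref{eq:target} is $\sqrt{d/2}+c\sqrt{2(1+\log10)}$. Thus $c$ must grow like $\sqrt d$. This matches $\rho_0=\sqrt{d/2}$ for $d\ge2$.
\end{example}

\begin{example}[(C2) cannot be dropped]
Take $d_u=d\ge2$ and $y_t=u_{t-1}+e_t$, with Gaussian $e_t$, so that $K=\sigma_e$ and (C1) holds. Let $f_1,\dots,f_d$ be the standard basis and $\mathbf 1$ their sum. Set $u^{(i)}_t=f_i$ for $t\ge0$ and $u^{(i)}_t=-f_1$ for $t<0$. Then $D_u=\sigma_{u,0}=\norm{G}_\star=1$ and
\[
\hat G_0-G(1)=-\frac{I+f_1\mathbf 1^\top}{N}+\frac{V_0}{\sqrt N}.
\]
The first row of $I+f_1\mathbf 1^\top$ has norm $\sqrt{d+3}>2$. As $\sigma_e\to0$, the norm of the error converges in probability to a value of at least $\sqrt{d+3}/N$. The right-hand side of~\eqref{eq:target} tends to $2/N$, whatever $c$ is. The gap matches $\bar D_u=\sqrt d$.
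\end{example}

\section{Conclusion and Future Work}
The finite-sample guarantee for the ETFE follows from Jensen's inequality, the orthogonality of innovations, and one scalar exponential moment. The proof also shows what dependence among the noise coordinates costs, and that this cost vanishes as the experiments grow longer. We have not optimized the constant $24$ or the dependence on $K/\sigma_e$. It would be interesting to apply the same argument to a single trajectory, where the columns of $V_k$ are dependent.

\appendix

\section{Proof of Theorem~\ref{thm:norm}}
Let $\mathcal E$ be any event of probability $e^{-L}>0$. Write $\Q\triangleq\Pr(\cdot\mid\mathcal E)$ and $\qnorm{Z}\triangleq(\E_\Q\norm{Z}^2)^{1/2}$. We will show that
\begin{equation}\label{eq:claim}
\big|\qnorm{X}-\tau\big|\le6\kappa^2b\sqrt{2L}.
\end{equation}
This implies the theorem. Indeed, let $r=6\kappa^2b\sqrt{2x}$, and let $\mathcal E$ be either $\{\norm{X}\ge\tau+r\}$ or $\{\norm{X}\le\tau-r\}$. If $\mathcal E$ has positive probability, the left-hand side of~\eqref{eq:claim} is at least $r$, so $L\ge x$.

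Since $\qnorm{Z}^2\le e^L\E\norm{Z}^2$, the partial sums of $X$ also converge in $\qnorm{\cdot}$. It is therefore enough to prove~\eqref{eq:claim} for finitely many nonzero matrices $A_1,\dots,A_n$. We will use Jensen's inequality in the following form, for $\Q$-integrable $S$:
\begin{equation}\label{eq:jensen}
\E e^S\le1\quad\Longrightarrow\quad\E_\Q S\le\log\E_\Q e^S\le L.
\end{equation}

\textbf{Step 1): the drift is small.} Let $m_i\triangleq\E_\Q[z_i\mid z_1,\dots,z_{i-1}]$, taken as an everywhere finite function of $z_1,\dots,z_{i-1}$, and let
\[
S=\kappa^{-2}\sum_i\big(m_i^\top z_i-\tfrac12\norm{m_i}^2\big).
\]
Integrating out $z_n,\dots,z_1$ in turn under $\Pr$, sub-Gaussianity gives $\E e^S\le1$. Since $\E_\Q m_i^\top z_i=\qnorm{m_i}^2$, we obtain from~\eqref{eq:jensen} that $\sum_i\qnorm{m_i}^2\le2\kappa^2L$.

\textbf{Step 2): orthogonality.} Stack the $z_i$ and the $m_i$ into vectors $z$ and $m$. The matrices
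\[
A\triangleq\begin{bmatrix}A_1&\cdots&A_n\end{bmatrix},\qquad D\triangleq\mathrm{diag}(A_1,\dots,A_n)
\]
both have operator norm at most $b$, and $X=Az$. Under $\Q$, the innovations $z_i-m_i$ are martingale differences, hence uncorrelated. So $\qnorm{A(z-m)}=\qnorm{D(z-m)}$. By the triangle inequality and Step~1,
\begin{equation}\label{eq:offdiag}
\big|\qnorm{X}-\qnorm{Dz}\big|\le\qnorm{Am}+\qnorm{Dm}\le2\kappa b\sqrt{2L}.
\end{equation}

\textbf{Step 3): the diagonal terms.} Let $\zeta_i\triangleq\norm{A_iz_i}/\hsnorm{A_i}$, so that $\E\zeta_i^2=1$. For a real unit vector $w$ and an independent standard normal scalar $\gamma$,
\[
\E e^{(w^\top z_i)^2/(4\kappa^2)}=\E e^{\gamma w^\top z_i/(\sqrt2\kappa)}\le\E e^{\gamma^2/4}=\sqrt2.
\]
Expanding along the rows of $\Re A_i$ and $\Im A_i$ writes $\zeta_i^2$ as a convex combination of such squares $(w^\top z_i)^2$. Hence $\E e^{\zeta_i^2/(4\kappa^2)}\le\sqrt2<3/2$. For $y\ge0$ and $|\theta|\le1$, the power series gives $e^{\theta y}\le1+\theta y+\theta^2(e^y-1)$. Therefore
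\[
\E e^{\theta\zeta_i^2/(4\kappa^2)}\le1+\frac{\theta}{4\kappa^2}+\frac{\theta^2}{2}\le\exp\Big(\frac{\theta}{4\kappa^2}+\frac{\theta^2}{2}\Big).
\]
By independence, \eqref{eq:jensen} applies to $S=\sum_i\big(\theta_i(\zeta_i^2-1)/(4\kappa^2)-\theta_i^2/2\big)$ for any constants $|\theta_i|\le1$. Let $s_i\triangleq\qnorm{\zeta_i}$ and choose $\theta_i=\frac{s_i-1}{4\kappa^2(s_i+1)}$. This gives
\[
L\ge\sum_i\frac{(s_i-1)^2}{16\kappa^4}\Big(1-\frac{1}{2(s_i+1)^2}\Big)\ge\frac{1}{32\kappa^4}\sum_i(s_i-1)^2.
\]
Now $\qnorm{Dz}$ and $\tau$ are the Euclidean norms of the vectors $(s_i\hsnorm{A_i})_i$ and $(\hsnorm{A_i})_i$. Since $\hsnorm{A_i}\le b$,
\begin{equation}\label{eq:diag}
\big|\qnorm{Dz}-\tau\big|\le b\Big(\sum_i(s_i-1)^2\Big)^{1/2}\le4\kappa^2b\sqrt{2L}.
\end{equation}
Adding~\eqref{eq:offdiag} and~\eqref{eq:diag} and using $\kappa\ge1$ proves~\eqref{eq:claim}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:noise}}
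If $\phi_k=0$, then $V_k=0$ almost surely. Otherwise, set
\[
\kappa=K/\sigma_e,\qquad b=\rho_k\phi_k,\qquad\tau^2=\tr\,\Phi_{v,N}(k),\qquad r=6\kappa^2b\sqrt{2x},
\]
and let $W\triangleq V_k^*V_k-\tau^2I$ and $\eta\triangleq2\tau r+r^2$.

\textbf{Step 1): a fixed direction.} Let $\xi\in\cplx^{d_u}$ be a unit vector. By~\eqref{eq:series}, $V_k\xi$ is a series in the independent vectors $e^{(i)}_s/\sigma_e$ with coefficients $\xi_iA_{k,s}$, and
\[
\sum_{i,s}|\xi_i|^2A_{k,s}A_{k,s}^*=\Phi_{v,N}(k)\preceq b^2I.
\]
If (C1) holds, we split each term into its independent scalar coordinates, so each coefficient is a column of norm at most $b$. If not, $\hsnorm{\xi_iA_{k,s}}\le\beta_k\le b$. In both cases Theorem~\ref{thm:norm} applies. Since $\xi^*W\xi=\norm{V_k\xi}^2-\tau^2$, it yields
\begin{equation}\label{eq:fixed}
\Pr\{|\xi^*W\xi|>\eta\}\le\Pr\big\{\big|\norm{V_k\xi}-\tau\big|\ge r\big\}\le2e^{-x}.
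\end{equation}

\textbf{Step 2): a random direction.} Let $\xi$ be uniform on the complex unit sphere and independent of $W$. By Fubini's theorem, \eqref{eq:fixed} still holds. Given $W$, pick a unit eigenvector $w$ whose eigenvalue has modulus $\opnorm{W}$, and let $p\triangleq|w^*\xi|^2$. Expanding $\xi$ in an eigenbasis gives
\[
|\xi^*W\xi|\ge p\opnorm{W}-(1-p)\opnorm{W},
\]
which is at least $\opnorm{W}/2$ when $p\ge3/4$.

Since $\xi$ is a normalized standard complex Gaussian vector, $p$ has the law of $E_1/(E_1+\dots+E_{d_u})$, where the $E_i$ are independent standard exponentials. Thus
\[
\Pr\{p\ge3/4\mid W\}=\E e^{-3(E_2+\dots+E_{d_u})}=4^{1-d_u}.
\]
Together with~\eqref{eq:fixed}, this gives $4^{1-d_u}\Pr\{\opnorm{W}>2\eta\}\le2e^{-x}$. So, outside an event of probability at most $4^{d_u}e^{-x}$,
\[
\opnorm{V_k}^2\le\tau^2+2\eta\le(\tau+2r)^2.\tag*{$\square$}
\]

\section{Proofs of Lemmas~\ref{lem:transient} and~\ref{lem:energy}}
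Substituting~\eqref{eq:system} into the definition of $Y_k$ gives
\[
T_{k,N}=\frac{1}{\sqrt N}\sum_{s\ge0}g_se^{-j\omega_ks}\Big(\sum_{t=-s}^{N-1-s}\mathbf{u}_te^{-j\omega_kt}-\sum_{t=0}^{N-1}\mathbf{u}_te^{-j\omega_kt}\Big).
\]
After cancellation, at most $2s$ terms remain in the parentheses, each of operator norm at most $\bar D_u$. This proves Lemma~\ref{lem:transient}.

For $k=\ell N_p$, the sequence $\mathbf{u}_te^{-j\omega_kt}$, $t\ge0$, has period $M$. Hence $U_k=\sqrt{N_p}\,\tilde U_\ell$, and Lemma~\ref{lem:energy} follows from Assumption~\ref{as:excitation}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
Apply Lemma~\ref{lem:noise} with $x=2(d_u+\log(M/\delta))$, for which $4^{d_u}e^{-x}\le\delta/M$. Take a union bound over $\ell\in[M]$ and use $\tr\,\Phi_{v,N}(k)\le d_y\phi_k^2$. With probability at least $1-\delta$, for all $k=\ell N_p$,
\[
\opnorm{V_k}\le\phi_k\Big(\sqrt{d_y}+24\rho_k\frac{K^2}{\sigma_e^2}\sqrt{d_u+\log(M/\delta)}\Big).
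\]
Inserting this and Lemmas~\ref{lem:transient} and~\ref{lem:energy} into~\eqref{eq:error} proves~\eqref{eq:main}.

In case (a), $\rho_k=1$ and $\bar D_u\le D_u$, so~\eqref{eq:target} holds with $c=24$. In case (b), $\rho_k=1$ and $\norm{G}_\star\bar D_u/\sqrt N\le\sqrt{d_u}\,\phi_k$. The first term of~\eqref{eq:main} is then at most $2\sqrt{d_u}\sqrt{M/N}\,\SNR_{k,N}^{-1}$. Since $K\ge\sigma_e$, it is absorbed by raising $24$ to $26$.\hfill$\square$

\end{document}
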